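\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\App}{\mathcal{A}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Binary Excess Risk for Deterministic and Randomized\\ Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing the hinge loss speeds up gradient methods but biases them, and
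balancing the two effects leaves a binary excess risk of order $1/k$ after $k$
gradient evaluations. We ask how fast the binary excess risk can fall if the
learner may use the gradients of any surrogates in any way. We suppose that the
Bayes classifier has norm at most $B$, and assume nothing about the label noise
or the dimension. We show that no deterministic method beats the order
$B/k^{3/2}$, even if it changes its loss at every step and uses non-convex
losses. This order is exact for a natural strengthening of the gradient oracle.
We then show that random directions double the exponent: for fixed $B$, a
randomized method attains $\tilde O(1/k^{3})$. It controls the binary excess
risk through the negative curvature of a smooth risk. On $n$ examples it reaches
$O(1/\sqrt n)$ with $\tilde O(n^{1/6})$ gradient evaluations. Gradients of the
smoothed hinge loss alone, with any fixed smoothing parameter, suffice for every
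exponent below $3$.
\end{abstract}

\section{Introduction}
In binary classification, a learner sees examples from an unknown distribution
and is judged by its \emph{binary excess risk}, the amount by which its
probability of error exceeds that of the Bayes classifier. The 0-1 loss has no
useful gradient, so the learner usually runs a gradient method on a surrogate
loss. A calibration inequality~\cite{zhang,bjm} then turns progress on the
surrogate into a bound on the binary excess risk.

Mahdavi, Zhang and Jin~\cite{mzj} observed that these two steps pull in opposite
directions. For the hinge loss smoothed with parameter $\gamma$, the
optimization error after $k$ accelerated steps is of order $\gamma/k^2$, while
the translation into binary excess risk costs about $1/\gamma$. The best
$\gamma$ gives $1/k$, the square root of the rate for a fixed smooth loss.

Each step has since been studied further. On the calibration side, a square root
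is unavoidable for losses that are locally smooth and strongly convex~\cite{fw},
but other smooth convex losses have linear calibration
inequalities~\cite{cao,mohri}. These leave an approximation term when the
minimizer of the surrogate is outside the hypothesis class. On the optimization
side, bounded features give a Hessian of bounded trace, which improves $1/k^2$
to $\tilde O(1/k^3)$ for least squares~\cite{liu}. For hard-margin support
vector machines, Karmarkar, O'Carroll and Sidford~\cite{kos25,kos26} improve
$1/k$ to $\tilde O(1/k^{3/2})$ using $k$ products with the data matrix, and
Kornowski and Shamir~\cite{ks} show that this is optimal for deterministic
methods. The rates have improved, but the square root between the smooth and the
non-smooth problem remains.

These results concern the optimization of a given objective. We ask instead how
small the \emph{binary excess risk itself} can be made with $k$ gradient
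evaluations, when the learner is free to choose the losses and need not minimize
any of them. As in~\cite{mzj}, the Bayes classifier is assumed to lie in a ball
of radius $B$. The answer depends on whether the learner is randomized. Our
first result is a lower bound of order $B/k^{3/2}$ for all deterministic methods
and all losses, so no design of surrogates removes the square root. Our second
result is a randomized method with binary excess risk $\tilde O(1/k^3)$ for
fixed $B$. We know of no earlier dimension-free rate faster than $1/k^{3/2}$
under this assumption alone.

The method combines several known ideas. Certifying that a halfspace is
suboptimal by a squared polynomial weight, and feeding such certificates to an
online learner, is due to Diakonikolas, Kontonis, Tzamos and
Zarifis~\cite{dktz}. Perceptron updates along averages of noisy examples appear
in~\cite{bfkv}, and weights inversely proportional to the margin
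in~\cite{ckst}. Our search for negative curvature is a version of the Krylov
test of Needell, Swartworth and Woodruff~\cite{nsw}. What we add is that, in the
present setting, the certificate is an eigenvector of a surrogate Hessian whose
eigenvalue is linear in the binary excess risk, and that $O(B^2)$ certificates
suffice at every accuracy and every noise level.

\paragraph{Outline} Section~\ref{sec:setting} describes the setting and the
oracles, and Section~\ref{sec:price} recalls what smoothing gives.
Section~\ref{sec:det} treats deterministic methods. Section~\ref{sec:rand}
presents the randomized method and bounds its translation, optimization and
generalization errors together. Section~\ref{sec:conclusion} concludes, and the
remaining proofs are in the appendix.

\section{Problem Setting}\label{sec:setting}
We identify an instance with its feature vector $x$ in a separable Hilbert space
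$\Hs$, and assume $\|x\|\le1$. This covers kernels with $\kappa(x,x)\le1$. Write
$f_w(x)=\ip wx$ and $\F=\{f_w:\|w\|\le B\}$, where $B\ge1$. Examples
$(x,y)\in\Hs\times\{-1,+1\}$ are drawn from a distribution $P$. Let
$\eta(x)=\E[y\mid x]$, and let $f^*$ be a Bayes classifier, that is, a function
with values $\pm1$ such that $\eta=|\eta|f^*$. A real function $f$ predicts
$\sgn f$, with $\sgn 0=+1$. Its binary excess risk is
\[
\Ex(f)=\Pr\{\sgn f(x)\ne y\}-\Pr\{f^*(x)\neq y\}
      =\E\big[|\eta|\,\mathbb I[\sgn f\ne f^*]\big].
\]

We call $P$ \emph{well specified} if $f^*$ agrees almost surely with a member of
$\F$. This is the assumption of~\cite{mzj} that the optimal classifier lies in
the ball, with its scale fixed by the values $\pm1$. We do not assume that the
minimizer of any smooth surrogate lies in $\F$. Our main upper bound holds for
every $P$, in terms of the approximation error
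\[
\App=\min\big\{\E[|\eta|(f-f^*)^2]:\ f\in\F,\ |f|\le1\text{ almost surely}\big\}.
\]
The minimum is attained by weak compactness, and we fix a minimizer
$f^\circ=f_{w^\circ}$. If $P$ is well specified, then $\App=0$.

\begin{definition}
In a \emph{gradient evaluation}, the learner names a loss $\ell(y,t)$, an
intercept $b\in\R$ and a vector $w\in\Hs$. It receives
\[
\Eh\big[\ell(y,b+f_w(x))\big]\qquad\text{and}\qquad
\Eh\big[\ell'(y,b+f_w(x))\,(1,x)\big],
\]
where $\ell'$ is the derivative in $t$, or a specified subgradient.
\end{definition}
Here $\Eh$ is the average over $n$ independent examples. The evaluations are
\emph{exact} if $\Eh$ is replaced by $\E$. In that case we take $\Hs=\R^d$, with
$d$ finite but arbitrary. Our lower bound holds for a stronger oracle, similar
to the general first order methods of~\cite{cmw}.

\begin{definition}
In the $j$th \emph{extended call}, the learner names $w_j\in\R^d$ and receives
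the joint law of $(y,f_{w_1}(x),\dots,f_{w_j}(x))$. It then names an integrable
function $\alpha$ of these variables and receives $\E[\alpha x]$.
\end{definition}
One extended call simulates one exact gradient evaluation of any loss.
Throughout, $K$ is a universal constant that may change from line to line.

\section{Surrogate Risk Bounds and the Price of Smoothness}\label{sec:price}
Let $R_{\rm hinge}(f)=\E[\max(0,1-yf(x))]$. The calibration inequality for the
hinge loss~\cite{zhang,bjm} states that, for every measurable $f$,
\begin{equation}\label{eqn:hinge}
\Ex(f)\le R_{\rm hinge}(f)-R_{\rm hinge}(f^*).
\end{equation}
The smoothed hinge loss of~\cite{mzj} is
\[
\phi(z;\gamma)=\frac1\gamma\log\big(1+e^{\gamma(1-z)}\big).
\]
It exceeds the hinge loss by an amount between $0$ and $(\log2)/\gamma$, and its
second derivative is at most $\gamma/4$. If $P$ is well specified, $k$ steps of
an accelerated method~\cite{nesterov} with exact gradients therefore give
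\begin{equation}\label{eqn:tradeoff}
\Ex(\fh)\le K\frac{\gamma B^2}{k^2}+\frac{\log 2}{\gamma}.
\end{equation}
The choice $\gamma=k/B$ yields $O(B/k)$. Sampling adds $O(B/\sqrt n)$, and the
two terms are equal when $k$ is of order $\sqrt n$.

\begin{remark}
The bound (\ref{eqn:tradeoff}) rests on three choices: a family of losses, an
optimizer, and the use of the surrogate's value to measure progress.
Section~\ref{sec:det} limits what a deterministic method can gain by changing
all three. Section~\ref{sec:rand} goes past that limit.
\end{remark}

\section{Binary Excess Risk for Deterministic Methods}\label{sec:det}
We hide a small group of negative examples among many positive ones. As in the
example of Long and Servedio~\cite{ls}, its contribution to the gradient is
cancelled by other examples. We arrange the cancellation separately for each
label, so that it holds for every loss, and pass it along two long chains.

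\subsection{A distribution with a hidden group}
Let $B\ge6$ and $k\ge1$, and put
\[
p=\min\Big\{\frac16,\frac{B}{200k^{3/2}}\Big\},\qquad q=\frac{1-p}{10k},\qquad
\beta=\min\Big\{1,\frac pq\Big\},\qquad c=\min\Big\{1,\frac qp\Big\}.
\]
Then $q\ge1/(12k)$ and $q\beta=pc$. Take orthonormal vectors
$e_0,e,u_1,\dots,u_{2k},u'_1,\dots,u'_{2k}$, and set $u_{2k+1}=\beta e$ and
$u'_{2k+1}=-\beta e$. For $1\le i\le 2k$, define
\[
x_i=\tfrac12(e_0+u_i-u_{i+1}),\qquad x'_i=\tfrac12(e_0+u'_i-u'_{i+1}),\qquad
x_0=\tfrac12(e_0-ce).
\]
These points are distinct and have norm at most $1$. Let $P$ give mass $2q$ to
each $(x_i,+1)$, mass $2q$ to each $(x'_i,+1)$, mass $q$ to each $(x'_i,-1)$,
and mass $p$ to $(x_0,-1)$.

\begin{lemma}\label{lemma:chain}
The distribution $P$ is well specified and has $|\eta|\ge1/3$. For
$1\le j\le2k$,
\begin{equation}\label{eqn:cancel}
\begin{aligned}
2q\sum_{i=j}^{2k}(x_i+x'_i)&=2q(2k-j+1)e_0+q(u_j+u'_j),\\
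q\sum_{i=j}^{2k}x'_i+px_0&=\tfrac12\big(q(2k-j+1)+p\big)e_0+\tfrac q2u'_j .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The values of $\eta$ at $x_i$, $x'_i$ and $x_0$ are $1$, $1/3$ and $-1$. Put
$\tau=2\beta/c=2p/q\le24kp$ and
\[
w^*=2\Big(e_0+\frac2c\,e+\tau\sum_{i=1}^{2k}(u_i-u'_i)\Big).
\]
Then $\ip{w^*}{x_i}=\ip{w^*}{x'_i}=1$ for $1\le i\le2k$, and
$\ip{w^*}{x_0}=-1$. Since $2/c=\max\{2,\tau\}$,
\[
\|w^*\|^2=4\big(1+\max\{4,\tau^2\}+4k\tau^2\big)\le20+20k\tau^2
\le20+0.3B^2\le B^2 .
\]
Both sums in (\ref{eqn:cancel}) telescope. The vector $e$ drops out of the first
because $u_{2k+1}+u'_{2k+1}=0$, and out of the second because $q\beta=pc$.
\end{proof}

\subsection{Matching bounds on the binary excess risk}
\begin{thm}\label{thm:lower}
Let $B\ge6$, $k\ge1$ and $d\ge5k+3$. Consider any deterministic method that
makes $k$ extended calls and outputs an affine function $\fh$ on $\R^d$. There
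is a well specified distribution with $|\eta|\ge1/3$ on which
\[
\Ex(\fh)\ge\min\Big\{\frac16,\frac{B}{200k^{3/2}}\Big\}.
\]
In particular, this holds after $k$ exact gradient evaluations of adaptively
chosen losses.
\end{thm}
\begin{proof}
We choose the orthonormal vectors as the method runs, following the resisting
oracle argument of~\cite{ny}. Fix $e_0$. When $w_j$ is named, choose $u_j$ and
$u'_j$ orthogonal to each other, to all vectors chosen earlier, and to
$w_1,\dots,w_j$. When the method outputs $\fh=b+f_{w_{k+1}}$, choose $e$ and the
remaining $u_i,u'_i$ in the same way, orthogonal to $w_1,\dots,w_{k+1}$. This is
possible because $d\ge(4k+2)+(k+1)$.

We check that the $j$th call can be answered from the vectors chosen by then. The
points $x_i,x'_i$ with $1\le i<j$ are already determined. Every other point,
including $x_0$, differs from $e_0/2$ by a vector orthogonal to
$w_1,\dots,w_j$. Hence the joint law of the label and the scores is determined.
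On these other points, the weight $\alpha$ depends only on the label. Their
contribution to $\E[\alpha x]$ is therefore a known combination of the two
vectors in (\ref{eqn:cancel}), which involve only $e_0$, $u_j$ and $u'_j$. Thus
all answers agree with the final distribution $P$.

The output takes a single value on $x_0$ and on all $x_i,x'_i$ with $i>k$. If it
predicts $+1$ there, then $\Ex(\fh)\ge p$. Otherwise
$\Ex(\fh)\ge k(2q+q)\ge1/4>p$.
\end{proof}

The bound is attained up to a constant by minimizing the hinge risk. The proof,
in Appendix~A, adapts the smooth-until-proven-guilty method of~\cite{kos25}.

\begin{thm}\label{thm:det}
For $k\ge6$, there is a deterministic method that makes at most $k$ extended
calls and attains $\Ex(\fh)\le B/\lfloor k/6\rfloor^{3/2}$ on every well
specified distribution.
\end{thm}

\begin{remark}
If the orthonormal vectors are fixed in advance, the proof of
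Theorem~\ref{thm:lower} also covers randomized methods whose vectors
$w_1,\dots,w_{k+1}$ stay in the span of the earlier answers. Random step sizes
and random losses therefore do not help on their own. The theorem concerns exact
answers. We do not claim it for an independent sample, whose fluctuations may
supply random directions.
\end{remark}

\section{A Unified Analysis of a Randomized Method}\label{sec:rand}
Fix an infinitely differentiable $\chi:\R\to[0,1]$ that equals $0$ on
$(-\infty,-1/2]$ and $1$ on $[0,\infty)$. Let $\omega(t)=\chi(t)/(1+t)$, with
$\omega(-1)=0$. Then $0\le\omega\le2$, and $\chi$ and $\omega$ are Lipschitz.
Put $\xb=(1,x)/\sqrt2$, so that $\|\xb\|\le1$. For a sign $s\in\{-1,+1\}$ and
vectors $w\in\Hs$ and $v\in\R\times\Hs$, define
\[
A_s(w)=\E\big[sy\,\chi(sf_w(x))\,\xb\xb^\top\big],\qquad
g_s(w,v)=\E\big[y\,\omega(sf_w(x))\,\ip v\xb^2\,x\big].
\]
Up to a factor $2$, the operator $A_s(w)$ is the Hessian at $(0,w)$ of the risk
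of a loss with second derivative $sy\chi(st)$. Its nuclear norm is at most $1$.
For a symmetric operator $A$, let
\[
\lambda(A)=\sup_{\|v\|\le1}\big(-\ip v{Av}\big)\ge0
\]
be its \emph{negative curvature}. We first bound the binary excess risk by this
quantity, and then account for the errors of optimization and sampling.

\subsection{Bounding $\Ex(f)$ by negative curvature}
The idea is that $(1-sf^*)^2$ vanishes wherever $s$ is the correct prediction.
Among the points on which $f_w$ predicts $s$, this weight keeps only the
mistakes.

\begin{thm}\label{thm:curvature}
For every distribution and every $w\in\Hs$,
\[
\Ex(f_w)\le\App+4B^2\max_{s=\pm1}\lambda(A_s(w)).
\]
\end{thm}
\begin{proof}
Let $v_s=(1,-sw^\circ)$, so that $\|v_s\|^2\le2B^2$ and
$\ip{v_s}\xb^2=(1-sf^\circ)^2/2$. Put $z=f_wf^*$ and $z^\circ=f^\circ f^*$.
Replacing $y$ by $\eta=|\eta|f^*$, and separating $s=f^*(x)$ from $s=-f^*(x)$,
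we get
\[
\sum_s\ip{v_s}{A_s(w)v_s}
=\tfrac12\E\Big[|\eta|\big(\chi(z)(1-z^\circ)^2-\chi(-z)(1+z^\circ)^2\big)\Big].
\]
We have $(1+z^\circ)^2\ge2-(1-z^\circ)^2$ and $\E[|\eta|(1-z^\circ)^2]=\App$.
The right side is thus at most $\App-\E[|\eta|\chi(-z)]$. This is at most
$\App-\Ex(f_w)$, because $\chi(-z)=1$ at every mistake. The left side is at
least $-4B^2\max_s\lambda(A_s(w))$.
\end{proof}

\begin{remark}
Like (\ref{eqn:hinge}), this inequality is linear. Unlike (\ref{eqn:tradeoff}),
it has no term that must be reduced by making the loss less smooth.
\end{remark}

A direction of negative curvature also tells us how to improve $w$.

\begin{lemma}\label{lemma:update}
For every $s$ and $w$, and every $v$ with $\|v\|\le1$, the vector $g=g_s(w,v)$
satisfies
\[
\ip g{3w^\circ-w}\ \ge\ \|g\|-\ip v{A_s(w)v}-5\App .
\]
\end{lemma}
\begin{proof}
Let $W(x)=\omega(sf_w(x))\ip v\xb^2\in[0,2]$ and $\mu=\E[|\eta|W]$. Since
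$g=\E[\eta Wx]$, we have $\|g\|\le\mu$. From $\chi(t)=(1+t)\omega(t)$,
\[
\ip v{A_s(w)v}=s\,\E[\eta W]+\ip gw\ge\ip gw-\mu .
\]
For every real $z$ we have
$3z-2+\frac94(1-z)^2=\big(1-\frac32(1-z)\big)^2\ge0$. Applying this to
$z=f^\circ f^*$ gives
\[
\ip g{3w^\circ}=\E\big[|\eta|W\cdot3f^\circ f^*\big]\ge2\mu-\tfrac92\App .
\]
The three inequalities together prove the lemma.
\end{proof}

The gain in Lemma~\ref{lemma:update} is proportional to $\|g\|$. A
\emph{normalized} step along $g$ will therefore make a fixed amount of progress,
however rare or noisy the misclassified examples are.

\subsection{Bounding the optimization and generalization errors}
Let $\Ah_s$ and $\gh_s$ be defined with $\Eh$ in place of $\E$. Both are
accessible through gradients. For $\|v\|\le1$, a gradient evaluation with
$\ell'(y,t)=yU(st)$ at the point $(0,w)+\theta v/\sqrt2$ returns
\[
G(\theta)=\Eh\big[y\,U\big(sf_w(x)+s\theta\ip v\xb\big)\,(1,x)\big].
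\]
If $U'=\chi$, then $G'(0)=\sqrt2\,\Ah_s(w)v$. If $U''=\omega$, then $\gh_s(w,v)$
is the $\Hs$-component of $G''(0)$. The first and second difference quotients
with step $\theta$ have error at most $K\theta$. So, to any prescribed accuracy,
$m$ products with $\Ah_s(w)$ cost $m+1$ evaluations, and $\gh_s(w,v)$ costs
three.

The next lemma finds negative curvature by a Krylov method with a random
start~\cite{kw}. The exponent $3$ is that of~\cite{nsw}. Appendix~B proves the
form we need, which allows inexact products and has a count independent of the
dimension.

\begin{lemma}\label{lemma:krylov}
Let $A$ be a symmetric matrix of nuclear norm at most $1$, and let $\xi$ be a
centered Gaussian vector whose covariance $\Gamma\ne0$ satisfies
$-A\preceq\Gamma\preceq I$. Let $r\ge2$ be an integer and $0<\delta\le1/2$.
Suppose that products of $A$ with unit vectors are available with error at most
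$h=\delta/(100r^6(1+\|\xi\|))$. From $\xi$ and at most $2r+1$ products, one can
compute $v$ and $\rho\ge0$ such that $\|v\|\le1$ and $-\ip v{Av}\ge\rho$, and
such that, with probability at least $1-\delta$,
\[
\lambda(A)\le4\rho+\Big(\frac{20\log(r/\delta)}{r}\Big)^3 .
\]
\end{lemma}
For $A=\Ah_s(w)$ and $\Hs=\R^d$, we may take $\Gamma=I$. With a kernel, we work
in the span of $\xb_1,\dots,\xb_n$ and take $\xi=n^{-1/2}\sum_i\xi_i\xb_i$, with
independent standard normal $\xi_i$. Then $\Gamma=\Eh[\xb\xb^\top]$ satisfies
the hypothesis. The sampling error is bounded in Appendix~C.

\begin{lemma}\label{lemma:gen}
Let $0<\delta\le1/2$. With probability at least $1-\delta$, for both signs $s$,
all $\|w\|\le3B$ and all $\|v\|\le1$, each of
\[
\big|\ip v{(\Ah_s(w)-A_s(w))v}\big|,\quad \|\gh_s(w,v)-g_s(w,v)\|,\quad
\big|\ip{\gh_s(w,v)-g_s(w,v)}{3w^\circ-w}\big|
\]
is at most $K\big(B+\sqrt{\log(1/\delta)}\big)/\sqrt n$.
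\end{lemma}

\subsection{Bounding the binary excess risk of the method}
Let $N=\lfloor9B^2\rfloor+1$ and $r=\lfloor k/(80B^2)\rfloor$, and suppose that
$r\ge2$. Start from $w_1=0$, and for $t=1,\dots,N$ do the following.
\begin{enumerate}
\item For each sign $s$, apply Lemma~\ref{lemma:krylov} to $\Ah_s(w_t)$, with a
fresh Gaussian vector and failure probability $\delta/(4N)$. Let
$(s_t,v_t,\rho_t)$ be the result with the larger $\rho$.
\item Compute a vector $\tilde g_t$ within distance $1/(6Br^3)$ of
$\gh_{s_t}(w_t,v_t)$.
\item Let $w_{t+1}$ be the projection of $w_t+\tilde g_t/\|\tilde g_t\|$ onto
the ball of radius $3B$. If $\tilde g_t=0$, let $w_{t+1}=w_t$.
\end{enumerate}
The output is $\fh=f_{w_t}/3\in\F$, for the round $t$ with the smallest
$\rho_t$. A round uses at most $2(2r+2)+3\le8r$ gradient evaluations, so the
total is at most $80B^2r\le k$. The other work in a round consists of $O(r^2)$
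vector operations and two eigenvalue problems of order at most $2r+1$.

\begin{thm}\label{thm:main}
Let $0<\delta\le1/2$ and $k\ge160B^2$. For every distribution, with probability
at least $1-\delta$,
\[
\Ex(\fh)\le K\left(B^2\App+\frac{B^8\log^3(k/\delta)}{k^3}
+\frac{B^2\big(B+\sqrt{\log(1/\delta)}\big)}{\sqrt n}\right).
\]
With exact gradient evaluations, the last term is absent.
\end{thm}
\begin{proof}
With probability at least $1-\delta$, all $2N$ applications of
Lemma~\ref{lemma:krylov} succeed and Lemma~\ref{lemma:gen} holds with
$\delta/2$. Let $\zeta$ be $r^{-3}$ plus the bound of Lemma~\ref{lemma:gen}, or
just $r^{-3}$ for exact evaluations. Since $\|3w^\circ-w_t\|\le6B$,
Lemma~\ref{lemma:update} gives
\[
\ip{\tilde g_t}{3w^\circ-w_t}\ge\|\tilde g_t\|+\rho_t-5\App-3\zeta .
\]
Suppose that $\rho_t>5\App+3\zeta$. Then $\tilde g_t\neq0$. Projection does not
increase the distance to $3w^\circ$, so
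\[
\|w_{t+1}-3w^\circ\|^2\le\|w_t-3w^\circ\|^2
-2\frac{\ip{\tilde g_t}{3w^\circ-w_t}}{\|\tilde g_t\|}+1
\le\|w_t-3w^\circ\|^2-1 .
\]
This cannot happen in every round, because $\|w_1-3w^\circ\|^2\le9B^2<N$. Hence
the selected round has $\rho_t\le5\App+3\zeta$. As $4Nr\le k$,
Lemmas~\ref{lemma:krylov} and~\ref{lemma:gen} give, for both signs,
\[
\lambda(A_s(w_t))\le\lambda(\Ah_s(w_t))+\zeta
\le20\App+13\zeta+\Big(\frac{20\log(k/\delta)}r\Big)^3 .
\]
We conclude by Theorem~\ref{thm:curvature}, using $r\ge k/(160B^2)$ and
$\Ex(\fh)=\Ex(f_{w_t})$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:main} together separate the two kinds of
methods.

\begin{cor}\label{cor:separation}
Fix $B\ge6$ and $\delta$. To guarantee $\Ex(\fh)\le\epsilon$ on all well
specified distributions in all dimensions, a deterministic method with affine
output needs $\Omega(\epsilon^{-2/3})$ exact gradient evaluations. A randomized
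method succeeds with probability $1-\delta$ after
$O(\epsilon^{-1/3}\log(1/\epsilon))$ of them. On $n$ examples, it attains
$\Ex(\fh)=O(1/\sqrt n)$ after $O(n^{1/6}\log n)$ gradient evaluations.
\end{cor}

The losses used above are smooth but not convex. Almost the same rate is
possible if the learner may query only the loss of~\cite{mzj}, however smooth it
is made.

\begin{cor}\label{cor:hinge}
Fix $\gamma>0$, $\nu>0$ and $0<\delta\le1/2$. There is a randomized method that
makes $k$ gradient evaluations of the single loss $\ell(y,t)=\phi(yt;\gamma)$
and, with probability at least $1-\delta$, attains
\[
\Ex(\fh)\le C(B,\nu,\delta)\big(\App+k^{-3+\nu}+n^{-1/2}\big).
\]
The constant does not depend on $\gamma$.
\end{cor}

\begin{remark}
The term $1/\gamma$ in (\ref{eqn:tradeoff}) thus comes from the way the
gradients are used. The proof of Corollary~\ref{cor:hinge}, in Appendix~D, takes
differences of high order and relies on exact arithmetic.
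Theorem~\ref{thm:main} needs only inverse polynomial accuracy.
\end{remark}

\begin{remark}
The dependence on $B$ in Theorem~\ref{thm:main} is worse than in
Section~\ref{sec:price}, in both the optimization and the sampling terms. The
gain in the optimization term appears once $k$ exceeds a polynomial in $B$. As
in~\cite{mzj}, we count full gradient evaluations, each of which can be computed
in parallel over the examples. We claim no gain in total work over sequential
stochastic gradient descent.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have studied how much binary excess risk remains after $k$ gradient
evaluations of arbitrary surrogates. For deterministic methods the price of
smoothness cannot be removed: no choice of losses beats $B/k^{3/2}$, and the
hinge loss attains this order with extended calls. With random directions, the
binary excess risk falls as $\tilde O(1/k^3)$ for fixed $B$, the rate of least
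squares, at every noise level. We have not shown that the exponent $3$ is
optimal for randomized methods, and we do not know whether the factor $B^8$ can
be reduced to $B^2$.

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:det}}
Define $S:\R^d\to L^2(P)$ by $Sw=yf_w(x)$. Its Hilbert--Schmidt norm is at most
$1$, and $S^*\alpha=\E[\alpha yx]$. One extended call gives $Sw$, together with
$S^*\alpha$ for a function $\alpha$ of the variables observed so far. On
$Z=\{(w,\alpha):\|w\|\le1,\ 0\le\alpha\le1\}$, consider
\[
L(w,\alpha)=\ip\alpha{1/B-Sw},\qquad F(w,\alpha)=(-S^*\alpha,\ Sw-1/B).
\]
Then $\max_\alpha L(w,\alpha)=R_{\rm hinge}(Bf_w)/B$. We maintain an orthogonal
projection $\Pi$, initially zero, onto a span of queried vectors. Write
$F=F_1+F_2$, where
\[
F_2(w,\alpha)=\big(-(I-\Pi)S^*\alpha,\ S(I-\Pi)w\big).
\]

Let $T=\lfloor k/6\rfloor$ and $\sigma=\sqrt T$, and start at $z=0$. A step
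first solves
\[
z'=\mathrm{Proj}_Z\big(z-\sigma F_1(z')-\sigma F_2(z)\big).
\]
The solution exists and is unique, because $F_1$ is continuous and monotone.
Given $F_2(z)$, finding it needs no call: $F_1$ involves only $S\Pi$, and the
projection acts on $\alpha$ by pointwise clipping, so the equation can be solved
among functions of the observed variables.

If $\sigma\|F_2(z'-z)\|\le\|z'-z\|$, we accept the step and move to
$z^+=\mathrm{Proj}_Z(z-\sigma F(z'))$. The optimality conditions of the two
projections give, for every $u\in Z$,
\begin{align*}
2\sigma\ip{F(z')}{z'-u}
&\le\|z-u\|^2-\|z^+-u\|^2\\
&\qquad+2\sigma\ip{F_2(z'-z)}{z'-z^+}-\|z'-z\|^2-\|z'-z^+\|^2\\
&\le\|z-u\|^2-\|z^+-u\|^2 .
\end{align*}

Otherwise we reject the step and keep $z$. Writing
$z'-z=(\Delta w,\Delta\alpha)$, we then have
$\sigma\|S(I-\Pi)\Delta w\|>\|\Delta w\|$ or
$\sigma\|(I-\Pi)S^*\Delta\alpha\|>\|\Delta\alpha\|$. Normalizing
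$(I-\Pi)\Delta w$ in the first case, and $(I-\Pi)S^*\Delta\alpha$ in the second,
gives a unit vector $v$ with $\Pi v=0$ and $\|Sv\|>1/\sigma$. We query $v$ and
add it to the range of $\Pi$. The added vectors are orthonormal, so there are
fewer than $\sigma^2=T$ rejections.

A step uses at most three calls, so $T$ steps are accepted within $k$ calls. Let
$(\bar w,\bar\alpha)$ be the average of their points $z'$. For $u=(w,\alpha)$
and $z'=(w',\alpha')$, we have $\ip{F(z')}{z'-u}=L(w',\alpha)-L(w,\alpha')$.
Summing and using $\|u\|^2\le2$ gives
$L(\bar w,\alpha)-L(w,\bar\alpha)\le T^{-3/2}$ on $Z$. Hence $\fh=Bf_{\bar w}$
minimizes the hinge risk over $\F$ to within $BT^{-3/2}$, and
(\ref{eqn:hinge}) completes the proof. \qed

\section*{Appendix B. Proof of Lemma~\ref{lemma:krylov}}
\emph{The procedure.} Let $q_1=\xi/\|\xi\|$. Given $q_i$, let $p_i$ be the
computed product, so that $\|p_i-Aq_i\|\le h$. Let $q_{i+1}$ be the normalized
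component of $p_i$ orthogonal to $q_1,\dots,q_i$. Stop after $m=2r+1$ products,
or after $m<2r+1$ products if this component vanishes. Put
\[
V=\mathrm{span}(q_1,\dots,q_m),\qquad \varepsilon=3h\sqrt r,\qquad
\text{so that}\quad \varepsilon(1+\|\xi\|)\le\frac{\delta}{32r^{5}} .
\]
The matrix $M_{ij}=\frac12(\ip{q_i}{p_j}+\ip{q_j}{p_i})$ is within
$h\sqrt m\le\varepsilon$ of the compression of $A$ to $V$ in operator norm. Set
$\rho=\max\{0,-\lambda_{\min}(M)-\varepsilon\}$. If $\rho>0$, let $v\in V$ be
the unit vector given by a bottom eigenvector of $M$. Otherwise let $v=0$. In
both cases $-\ip v{Av}\ge\rho$.

Write $\lambda=\lambda(A)\le1$ and $L=\log(r/\delta)>1$. We may assume that
$\lambda>(20L/r)^3$. Then
\begin{equation}\label{eqn:large}
r>20L,\qquad\lambda>r^{-3},\qquad r\sqrt{\min\{\lambda r,1\}}\ge20L .
\end{equation}
It remains to show that $\rho\ge\lambda/4$ with probability at least $1-\delta$.

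\emph{Reduction to exact products.} Let
$V_i=\mathrm{span}(q_1,\dots,q_{\min\{i,m\}})$. For $i\le\min\{m,2r\}$, let
$d_i$ be the component of $Aq_i$ orthogonal to $V_{i+1}$. Since
$p_i\in V_{i+1}$, we have $\|d_i\|\le h$. The symmetric matrix
\[
A'=A-\sum_i\big(d_iq_i^\top+q_id_i^\top\big)
\]
satisfies $\|A'-A\|\le2h\sqrt{2r}\le\varepsilon$, and $A'V_i\subseteq V_{i+1}$
for $i\le2r$. Hence $\pi(A')\xi\in V$ for every polynomial $\pi$ of degree at
most $2r$.

\emph{The random start.} Let $z$ be a unit vector with $Az=-\lambda z$. The
variance of $\ip z\xi$ is at least $\lambda$, and
$\E\|A\xi\|^2\le\mathrm{tr}\,A^2\le1$. So, with probability at least $1-\delta$,
\[
|\ip z\xi|\ge\delta\sqrt\lambda/2\qquad\text{and}\qquad\|A\xi\|^2\le2/\delta .
\]
The rest of the argument is deterministic on this event. Let $\Pi$ be the
spectral projection of $A'$ for the interval $(-\infty,-3\lambda/4]$. From
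$\|(A'+\lambda I)z\|\le\varepsilon$ we get
$\|(I-\Pi)z\|\le4\varepsilon/\lambda$. Therefore
\begin{equation}\label{eqn:start}
\|\Pi\xi\|\ge|\ip z\xi|-\frac{4\varepsilon\|\xi\|}{\lambda}
\ge\frac{\delta\sqrt\lambda}4,\qquad \|A'\xi\|^2\le\frac4\delta .
\end{equation}

\emph{The polynomial.} Fewer than $r$ eigenvalues of $A$ exceed $1/r$. By Weyl's
inequality, fewer than $r$ eigenvalues $\mu_j$ of $A'$ exceed $2/r$. With $T_r$
the Chebyshev polynomial of degree $r$, let
\[
\pi(t)=t\cdot T_r\Big(\frac{2/r-\lambda/2-2t}{2/r+\lambda/2}\Big)
\prod_{\mu_j>2/r}\frac{\mu_j-t}{\mu_j+\lambda/2}.
\]
This polynomial has degree at most $2r$. It vanishes at the eigenvalues above
$2/r$, and $|\pi(t)|\le|t|$ on $[-\lambda/2,2/r]$. For $t\le-3\lambda/4$, every
factor of the product is at least $1$, and the argument of $T_r$ is at least
$1+a$, where $a=\lambda r/(4+\lambda r)$. We have
$\sqrt{2a}\ge\frac12\sqrt{\min\{\lambda r,1\}}$. Using (\ref{eqn:large}) and
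$1+x\ge2^x$ on $[0,1]$,
\[
T_r(1+a)\ge\tfrac12\big(1+\sqrt{2a}\big)^r\ge\tfrac12\,2^{10L}.
\]
Thus $\pi(t)^2\ge\frac18\lambda^2(r/\delta)^{13}$ for $t\le-3\lambda/4$. Expand
$u=\pi(A')\xi\in V$ in eigenvectors of $A'$. The eigenvalues between
$-3\lambda/4$ and $-\lambda/2$ contribute nonpositive terms below, so
(\ref{eqn:start}) gives
\[
\Big\langle u,\Big(A'+\frac\lambda2I\Big)u\Big\rangle
\le\|A'\xi\|^2-\frac{\lambda^3}{32}\Big(\frac r\delta\Big)^{13}\|\Pi\xi\|^2
\le\frac4\delta-\frac{\lambda^4r^{13}}{512\,\delta^{11}}
\le\frac{4-2r}{\delta}<0 .
\]
Hence $\lambda_{\min}(M)\le-\lambda/2+2\varepsilon$, and
$\rho\ge\lambda/2-3\varepsilon\ge\lambda/4$. \qed

\section*{Appendix C. Proof of Lemma~\ref{lemma:gen}}
Put $t_1=\ip wx$, $t_2=\ip v\xb$ and $t_3=\ip ux$, where $\|w\|\le3B$ and
$\|v\|,\|u\|\le1$. The three quantities are bounded by the supremum of
$|(\Eh-\E)\Psi|$ over $w,v,u$, with $\Psi$ equal respectively to
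\[
sy\chi(st_1)t_2^2,\qquad y\omega(st_1)t_2^2t_3,\qquad
y\omega(st_1)t_2^2\big(3f^\circ(x)-t_1\big).
\]
We have $|f^\circ|\le1$ and $t\omega(t)=\chi(t)-\omega(t)$. So, for almost every
example, these functions of $(t_1,t_2,t_3)\in\R\times[-1,1]^2$ are bounded by
$K$ and are $K$-Lipschitz.

The vector contraction inequality~\cite{maurer} states that, for $K$-Lipschitz
functions $\Psi_i$ and independent random signs,
\[
\E\sup\sum_i\sigma_i\Psi_i(t_{i1},t_{i2},t_{i3})
\le\sqrt2K\,\E\sup\sum_{i,j}\sigma_{ij}t_{ij}.
\]
Here the right side is at most $\sqrt2K(3B+2)\sqrt n$. By symmetrization, the
expected supremum of $(\Eh-\E)\Psi$ is at most $KB/\sqrt n$, and likewise for
$-\Psi$. Changing one example changes such a supremum by at most $K/n$.
McDiarmid's inequality and a union bound over the twelve choices of $\pm\Psi$
and $s$ complete the proof. \qed

\section*{Appendix D. Proof of Corollary~\ref{cor:hinge}}
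Let $\Lambda(t)=\phi'(t;\gamma)+\phi'(-t;\gamma)$. The sum of the gradients at
$(b,w)$ and $(-b,-w)$ is
\[
\Eh\big[y\,\Lambda(b+f_w(x))\,(1,x)\big].
\]
The function $\Lambda$ is real analytic and bounded. It is not constant, since
$\Lambda(0)<-1$ and $\Lambda(t)\to-1$ as $t\to\infty$. So none of its
derivatives vanishes identically, and there is a point $b_0$ with
$\Lambda^{(j)}(b_0)\ne0$ for all $j\ge0$.

Let $\|w\|\le3B$ and $\|v\|\le1$. Two evaluations give one value of
\[
J(\theta_1,\theta_2)
=\Eh\big[y\,\Lambda\big(b_0+\theta_1f_w(x)+\theta_2\ip v\xb\big)\,(1,x)\big],
\]
and
\[
\partial_1^i\partial_2^jJ(0,0)
=\Lambda^{(i+j)}(b_0)\,\Eh\big[y\,f_w(x)^i\,\ip v\xb^j\,(1,x)\big].
\]
For $i\le D$ and $j\le2$, the difference quotients on the grid
$\{0,\theta,\dots,D\theta\}\times\{0,\theta,2\theta\}$ converge to these
derivatives as $\theta\to0$. The convergence is uniform in $w$, $v$ and the
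data, because $|f_w|\le3B$ and $|\ip v\xb|\le1$. Thus $6(D+1)$ evaluations give
$\Eh[yQ(f_w(x))\ip v\xb^j(1,x)]$ to any prescribed accuracy, for any polynomial
$Q$ of degree at most $D$ and any $j\le2$.

Take $D=\lceil r^{\nu/4}\rceil$. By Jackson's theorem, an infinitely
differentiable function on a compact interval is approximated by polynomials of
degree $D$ with error $O(D^{-j})$ for every $j$. So there are polynomials
$Q_\chi$ and $Q_\omega$ of degree at most $D$ within $C(B,\nu)r^{-3}$ of $\chi$
and $\omega$ on $[-3B,3B]$. After rescaling, we may assume $|Q_\chi|\le1$ there.

Run the method of Section~\ref{sec:rand} with $Q_\chi$ and $Q_\omega$ in the
definitions of $\Ah_s$ and $\gh_s$, and with $r$ as large as the budget allows.
Lemma~\ref{lemma:krylov} still applies, because $|Q_\chi|\le1$. The proof of
Theorem~\ref{thm:main} is unchanged, except that $\zeta$ grows by
$C(B,\nu)r^{-3}$. The number of evaluations is $O(B^2r^{1+\nu/4})$, so
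$r^{-3}\log^3r\le C(B,\nu)k^{-3+\nu}$. If the budget does not allow $r\ge2$, the
bound holds trivially for a large enough constant. \qed

\end{document}
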